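# The Approximation Threshold of Min Sum Coloring on Comparability Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Min sum coloring* is the case of min sum set cover in which the sets are the independent sets of a graph. In a comparability graph the best $k$ sets can be found in polynomial time for every $k$, so the only difficulty is to choose one sequence of sets that serves all values of $k$.

We show that this difficulty alone produces a sharp threshold. There is a constant $\rho^*$, the integrality ratio of a linear relaxation, such that for every $\varepsilon>0$ the problem can be approximated on comparability graphs within $\rho^*+\varepsilon$. Assuming the Unique Games Conjecture, achieving $\rho^*-\varepsilon$ is NP-hard. We do not determine the value of $\rho^*$, but we prove that $1.132<\rho^*<1.775$. The previous hardness factor was $33/32$, and the previous approximation ratio was $1.796$.

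**Key Words.** Chromatic sum, Min sum set cover, Integrality ratio, Unique games.

## 1. Introduction

Feige, Lovász and Tetali [6] showed that the approximation threshold of *min sum set cover* (**mssc**) is exactly 4. They also pointed out that min sum coloring is an instance of **mssc** with implicitly given sets, and that the greedy algorithm applies to it on perfect graphs. Their lower bound is inherited from the hardness of covering many points by $k$ sets. This leaves open how hard the min sum objective is when that covering problem is easy. Comparability graphs are a classical family of perfect graphs in which it is easy [7], and we study the threshold there.

**Notation.** A *comparability graph* joins the comparable pairs of a finite partially ordered set (poset) $P$. Such an order can be recovered from the graph in polynomial time, so we work with $P$. Cliques are *chains* and independent sets are *antichains*. The *height* of a set is the size of its longest chain, and $h(v)$ is the size of the longest chain ending at $v$. Coloring by $h$ shows that a set of height $k$ can be colored with $k$ colors. We write $[k]=\{1,\dots,k\}$.

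**Min sum coloring (msc).** The input is $P$ with weights $w_v\ge0$. A *coloring* $\varphi$ assigns positive integers to the elements, with distinct values on comparable elements. The goal is to minimize $\sum_v w_v\varphi(v)$. The minimum is denoted by **opt**.

**The local relaxation.** A *state* is a pair $(D,c)$, where $D$ is a finite set of colors and $c\notin D$ is a color. Write $(D,c)\prec(D',c')$ if $D\cup\{c\}\subseteq D'$. This relation is transitive, and it implies $c\ne c'$.

A *local solution* gives each $v$ a finitely supported distribution $\mu_v$ on states, such that for all $u<v$ some coupling of $\mu_u$ and $\mu_v$ is supported on $\prec$. Its cost is $\sum_v w_vm_v$, where $m_v$ is the expected color under $\mu_v$. A coloring yields a local solution of the same cost, by letting $D$ be the set of colors used below $v$.

Let $\rho_k$ be the supremum of $\mathbf{opt}/\sum_v w_vm_v$ over all weighted posets of height at most $k$ and all their local solutions. Let $\rho^*=\sup_k\rho_k$.

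### 1.1. *Related Work*

The greedy algorithm approximates **msc** within 4 whenever maximum independent sets can be found [1], and this analysis is tight [2]. For perfect graphs the ratio was improved to about $3.591$ [8]. For comparability graphs, Halldórsson, Kortsarz and Shachnai [10] obtained $1.796$ by concatenating maximum $k$-colorable subgraphs for geometrically growing $k$. Their method is related to one for minimum latency [9], and a linear programming version appears in [5]. We know of no better published ratio for this class.

Already on bipartite graphs, which correspond to height two, **msc** is APX-hard [3]. Turowski, Małafiejski and Giaro [17] recently showed that the bipartite threshold is $33/32$. To our knowledge this is also the largest published hardness factor for perfect graphs.

Kumar, Manokaran, Tulsiani and Vishnoi [13] converted integrality gaps of linear programs into Unique Games hardness for a family of problems with strict constraints. We follow their general plan. Their theorem does not apply here, for two reasons. The number of colors is unbounded, and the graph produced by a reduction must be transitively orientable.

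A proof of the Unique Games Conjecture (UGC) of Khot [11] has been announced [15]. We use only the statement, and keep it as an explicit hypothesis.

### 1.2. *New Results*

Our main theorem gives matching bounds.

THEOREM 1. *Let $\varepsilon>0$.*

1. *A deterministic polynomial time algorithm approximates weighted* **msc** *on comparability graphs within $\rho^*+\varepsilon$.*
2. *Assuming the UGC, it is NP-hard to approximate* **msc** *on comparability graphs within $\rho^*-\varepsilon$, even with unit weights.*

For the first part, we map the elements that need large colors into a poset of arcs in a grid. We color one such poset of constant size by exhaustive search. We then stretch this coloring to grids of any size, using the fact that monotone functions are almost everywhere differentiable. The dependence of the running time on $\varepsilon$ is not explicit. The second part is proved by a long code reduction arranged along trees, so that transitivity holds by construction.

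We are unable to compute $\rho^*$, but we improve the known bounds on both sides.

THEOREM 2.

1. *$\rho^*<1.775$, and an explicit randomized polynomial time algorithm achieves the ratio $1.775$ in expectation.*
2. *$\rho^*>1.132$.*

In particular, under the UGC it is NP-hard to approximate **msc** on perfect graphs within $1.132$. The proof of the second part squares the gap of a two-dimensional gadget by taking copies with weights $1/i^2$. This is the device by which [6], following [2], passes from a gap of 2 to a gap of 4.

Our proofs also give a threshold at every height.

THEOREM 3. *For every fixed $k\ge2$, both parts of Theorem 1 (the second assuming the UGC) hold for comparability graphs of clique number at most $k$, with $\rho_k$ in place of $\rho^*$.*

## 2. The Linear Relaxations

We often use the following *truncation* of a coloring of a set of height at most $k$. Every color $\varphi(v)>K$ is replaced by $K+h(v)$. The result is a coloring with colors in $[K+k]$, and no color grows by a factor of more than $1+k/K$.

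A *fractional solution* consists of nonnegative numbers $x_{vt},p_{vt}$, for finitely many colors $t$, such that

$$\sum_t x_{vt}=1,\qquad p_{vt}+x_{vt}\le1,\qquad p_{ut}+x_{ut}\le p_{vt}\quad\text{for }u<v. \tag{1}$$

Along a chain, the numbers $x_{vt}$ sum to at most 1 for each $t$. We let $T_v$ be a random color with $\Pr[T_v=t]=x_{vt}$, and write $m_v=E[T_v]$. A local solution gives a fractional solution with the same $m_v$, by setting $p_{vt}=\Pr[t\in D]$ and $x_{vt}=\Pr[c=t]$.

A *$B$-state* is a pair $(D,c)$ with $D\subseteq[B]$ and $c\in([B]\setminus D)\cup\{\infty\}$. It is *compatible* with $(D',c')$ if $(D\cup\{c\})\cap[B]\subseteq D'$. The next lemma repairs couplings that fail with small probability.

LEMMA 4. *Let $h:P\to[k]$ be any strictly increasing function, and let $\nu_v$ be distributions on $B$-states. Suppose that for a set of pairs $u<v$ whose transitive closure is the order, $\nu_u$ and $\nu_v$ can be coupled to be compatible with probability at least $1-\delta$. Let $0<\eta\le1$ and $\eta\ge(k+1)\delta$. Then $P$ has a local solution with*

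$$m_v\le \mathrm{val}(\nu_v)+\eta(B+k),$$

*where $\mathrm{val}$ is the expected color with $\infty$ read as $B+k$. If $\delta=0$ for all comparable pairs, the couplings can be chosen so that their supports are connected bipartite graphs.*

PROOF. Let $Z_i=\{B+1,\dots,B+i-1\}$. At level $i=h(v)$, identify the $B$-state $(D,c)$ with the state $(D\cup Z_i,c)$, reading $\infty$ as $B+i$. Let $\bot=(\emptyset,\infty)$ and $\top=([B],\infty)$. Between increasing levels, compatibility implies $\prec$. Moreover, $\bot$ precedes every state of a higher level, and $\top$ follows every state of a lower level.

Let $\mu_v$ draw from $\nu_v$ with probability $1-\eta$, equal $\top$ with probability $\eta h(v)/(k+1)$, and equal $\bot$ otherwise. The bound on $m_v$ is immediate.

Consider one of the given pairs $u<v$. By the weighted form of Hall's theorem, it suffices to show $\mu_u(A)\le\mu_v(N(A))$ for every nonempty set $A$ of states of level $h(u)$. Here $N(A)$ is the set of their successors at level $h(v)$. If $\bot\in A$, the right side is 1. Otherwise, since $\top\in N(A)$,

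$$\mu_v(N(A))\ge(1-\eta)(\nu_u(A)-\delta)+\eta\,\frac{h(u)+1}{k+1}\ge\mu_u(A).$$

Couplings for the remaining comparable pairs are obtained by composition.

If $\delta=0$, there is an evident coupling $\pi$ that puts mass $\sigma\ge\eta/(k+1)$ on $(\bot,\top)$. Writing $1_s$ for a point mass, replace $\pi$ by

$$\pi+\tfrac\sigma2\left(1_\bot\otimes\mu_v+\mu_u\otimes1_\top-\pi-1_{(\bot,\top)}\right).$$

This is nonnegative and has the same marginals. Its support joins $\bot$ to every state of $v$, and every state of $u$ to $\top$, so it is connected. □

The *grid poset* $U(d,q,n)$ consists of the *arcs* $(p,y)$, where $p$ and $p+y$ lie in $\{0,\dots,qn\}^d$, $y\ge0$, and $\sum_jy_j=q$. We put $(p,y)<(p',y')$ if $p+y\le p'$ in every coordinate. The height is at most $dn$. Let $\ell(y)=\sum_j jy_j/q$, so that $1\le\ell(y)\le d$.

LEMMA 5. *For fixed $d,q$ and $n\to\infty$, the poset $U(d,q,n)$ has a local solution with $m_{(p,y)}\le(1+o(1))\,n\ell(y)$ for all arcs.*

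PROOF. Let $\sigma=\lceil n^{2/3}\rceil$. Divide the first $B=d(n+\sigma+1)$ colors into $d$ consecutive windows of equal length. Let $Z$ be $\sigma$ times a random vector with a fixed smooth density on $\mathbb R^d$ supported in $[0,1]^d$.

For an arc $(p,y)$, put $z=\lfloor p/q+Z\rfloor$, and independently choose $J$ with $\Pr[J=j]=y_j/q$. Let $D$ contain the first $z_j$ colors of window $j$, for every $j$. Let $c$ be color number $z_J+1$ of window $J$. The expected color is at most $(n+\sigma+1)\ell(y)$.

Let $e_j$ denote the $j$th unit vector. The set $D\cup\{c\}$ is described by the vector

$$z+e_J=\lfloor (p+y)/q+Z+\xi\rfloor,\qquad \xi=e_J-y/q.$$

The vector $\xi$ is bounded, has mean zero, and is independent of $Z$. In the Taylor expansion of the density of $Z+\xi$ the linear term therefore vanishes. Hence $Z+\xi$ and $Z$ are at total variation distance $O(\sigma^{-2})$.

If $p+y\le p'$, couple the noise $Z'$ of the arc $(p',y')$ to equal $Z+\xi$ except with this probability. Whenever it does, the two states are compatible. Now apply Lemma 4 with $k=dn$ and $\eta=O(n/\sigma^2)=o(1)$. □

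## 3. An Explicit Rounding Algorithm

The algorithm of [10] starts afresh in every round. We save colors by letting each round omit some of the fractional colors that have already been tried twice.

Solve the linear program that minimizes $\sum_v w_vm_v$ subject to (1), with $|P|$ colors. Let $\lambda=3.4$ and $\eta=1/(2\lambda)$. Choose $\omega$ uniformly in $[0,1)$. For all integers $j$, put $s_j=\lambda^{j+\omega}$ and $k_j=\lfloor s_j\rfloor$. Rounds $j=0,1,2,\dots$ are independent, and round $j$ is as follows.

1. Let $J$ contain every color in $(k_{j-2},k_j]$, and each color in $[k_{j-2}]$ independently with probability $1-\eta$.
2. Give $v$ the interval $\left[\sum_{t\in J}p_{vt},\ \sum_{t\in J}(p_{vt}+x_{vt})\right)$.
3. Choose $\alpha$ uniformly in $[0,1)$. For $i=0,\dots,|J|-1$, form the set of uncolored elements whose interval contains $\alpha+i$. Give these sets the next $|J|$ colors, in random order.

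By (1), comparable elements have disjoint intervals, so the sets are antichains. We analyze the process with infinitely many rounds. In an implementation, once $|J|\ge|P|$ we give the remaining elements distinct random colors of that round, which only lowers their expected colors.

THEOREM 6. *For every fractional solution and every $v$, the expected color of $v$ is at most $1.7749\,m_v$.*

PROOF. Fix $v$ and $\omega$. Let $S_j$ be the probability that $v$ is uncolored after round $j$, with $S_j=1$ for $j<0$. Let $u_j=\Pr[T_v>s_j]$. Given $J$, the interval of $v$ is hit with probability $g=\sum_{t\in J}x_{vt}$. Hence

$$S_j=S_{j-1}\bigl(u_j+\eta(1-u_{j-2})\bigr).$$

All sums below converge, since $\lambda\eta<1$. We first show that

$$\sum_{j\in\mathbb Z}s_jS_j\le\sum_{j\in\mathbb Z}s_ju_j. \tag{2}$$

Put $F_j=S_j(1-u_{j-1})$ and $G_j=u_j(1-S_{j-1})$. Then $S_j-u_j=\eta F_{j-1}-G_j$.

Round $i$ succeeds with probability at least $u_{i-1}-u_i$. So $S_{j-1}\le e^{-(1-u_{j-1})}$, which gives $S_{j-1}(1-u_{j-1})\le1-S_{j-1}$. Therefore

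$$F_j=(1-u_{j-1})(u_jS_{j-1}+\eta F_{j-1})\le G_j+\eta F_{j-1}.$$

Multiply by $s_j$ and sum. As $\lambda\eta=\frac12$, we get $\frac12\sum s_jF_j\le\sum s_jG_j$. Thus $\sum s_j(S_j-u_j)=\frac12\sum s_jF_j-\sum s_jG_j\le0$, proving (2).

If $v$ enters a round uncolored, then given $J$ that round adds $|J|(1-g/2)+g/2$ to its expected color. Both $|J|$ and $g$ are nonnegative combinations of the same independent indicators, so their covariance is nonnegative. With $M_j=(S_{j-1}+S_j)/2$, the expected color is therefore at most

$$\frac12+\sum_{j\ge0}(k_j-\eta k_{j-2})M_j=\frac12+\sum_{j\ge0}k_j(M_j-\eta M_{j+2}).$$

The differences $M_j-\eta M_{j+2}$ are nonnegative, and are at least $1-\eta$ for $j<0$. Replacing $k_j$ by $s_j$ and extending the sum to all integers gives the bound

$$\frac12-\frac{(1-\eta)s_0}{\lambda-1}+\Bigl(1-\frac{\eta}{\lambda^2}\Bigr)\frac{\lambda+1}{2}\sum_{j\in\mathbb Z}s_jS_j.$$

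Now average over $\omega$. We have $E[s_0]=(\lambda-1)/\ln\lambda$ and $E[\sum_j s_ju_j]=m_v/\ln\lambda$. Since $(1-\eta)/\ln\lambda>\frac12$, inequality (2) leaves at most

$$\Bigl(1-\frac1{2\lambda^3}\Bigr)\frac{\lambda+1}{2\ln\lambda}\,m_v<1.7749\,m_v. \qquad\square$$

Local solutions give fractional solutions, so this proves the first part of Theorem 2.

## 4. Rounding at the Integrality Ratio

For a constant $B$, let $\mathrm{LP}_B$ be the following linear program.

**Minimize** $\sum_v w_vm_v$ **subject to**

1. $(x,p)$ satisfies (1), with $\max(|P|,B)$ colors.
2. Each $\nu_v$ is a distribution on $B$-states with $\Pr[c=t]=x_{vt}$ for $t\le B$.
3. For all $u<v$, some coupling of $\nu_u$ and $\nu_v$ is supported on compatible pairs.

With the couplings as variables, $\mathrm{LP}_B$ has polynomial size. Its value is at most **opt**. We treat small and large colors separately. For small colors we merge elements with similar distributions, an idea taken from [16] and [13].

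LEMMA 7. *Fix $B$, $k$ and $0<\varepsilon<1$. Given a weighted poset of height at most $k$ and distributions satisfying constraint 3, one can find in polynomial time a coloring of cost at most $\rho_k\sum_v w_v(\mathrm{val}(\nu_v)+\varepsilon)$.*

PROOF. Let $\eta=\varepsilon/(B+k)$ and $\delta=\eta/(k+1)$. Partition the elements into a bounded number of classes, such that in each class $h$ is constant and the distributions are within total variation distance $\delta/2$ of each other.

Order the classes by the transitive closure of the relations inherited from $P$. Since $h$ increases along these relations, we obtain a poset of height at most $k$. Give each class the total weight of its members, and the distribution of the member with least $\mathrm{val}$.

Lemma 4 gives this poset a local solution of cost at most $\sum_v w_v(\mathrm{val}(\nu_v)+\varepsilon)$. Color the classes optimally by exhaustive search, and give each element the color of its class. The definition of $\rho_k$ gives the bound. □

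If $B\ge k/\varepsilon$, a solution of $\mathrm{LP}_B$ has $\mathrm{val}(\nu_v)\le(1+\varepsilon)m_v$. This proves the algorithmic part of Theorem 3.

For large colors the number of classes would be unbounded, and we use grid posets instead. A function is *monotone* if it is nondecreasing in every coordinate. A monotone real function on a cube is differentiable almost everywhere [4].

LEMMA 8. *Fix $d,q,b$ and $\eta>0$, and let $n$ be a sufficiently large power of 2. Let $H_1,\dots,H_b:[0,qn]^d\to[0,n]$ be monotone. Then there is an integer $L$ dividing $qn$, with $1/\eta\le L\le\eta n$, such that all but an $\eta$ fraction of the cells of the grid of side $L$ are* flat*. Here a cell is flat if on it every $H_i$ is within $\eta L$ of an affine function with nonnegative slopes.*

PROOF. Suppose this fails for infinitely many $n$. Rescale the offending functions to $G_{n,i}(x)=H_i(qnx)/(qn)$, and pass to a subsequence that converges at all dyadic points of $[0,1]^d$. Extend the limits to monotone functions $G_i$ on the cube.

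Consider a point at which all $G_i$ are differentiable. On every sufficiently small dyadic cell containing it, of side $a$, each $G_i$ is within $\eta a/4$ of its tangent function. Hence for some dyadic $a\le\eta/q$, all but an $\eta$ fraction of the cells of side $a$ admit such approximations. Their slopes are nonnegative.

On each of these finitely many cells, take a dyadic grid so fine that the affine functions vary by at most $\eta a/4$ on its subcells. For large $n$, $G_{n,i}$ is within $\eta a/4$ of $G_i$ at all grid points. By monotonicity it is within $\eta a$ of the affine function on the whole cell. So $L=aqn$ works for large $n$, a contradiction. □

LEMMA 9. *Fix $d,q$ and $\varepsilon\le\frac18$, with $1/\varepsilon$ a power of 2. For all sufficiently large $N$ there is a random coloring $\varphi$ of $U(d,q,N)$ with*

$$E[\varphi(p,y)]\le(1+O(\varepsilon))\,\rho^*N\ell(y)$$

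*for every arc, where the implied constant is absolute. Its possible outcomes can be listed in time polynomial in $N$.*

PROOF. Let $\eta$ be sufficiently small in terms of $d,q,\varepsilon$. Let $n$ be a sufficiently large power of 2, independent of $N$.

*The small grid.* Take the local solution of $U(d,q,n)$ from Lemma 5. For every choice of weights, some coloring costs at most $\rho^*$ times this solution. By the minimax theorem, there is a finitely supported random coloring in which every arc $v$ has expected color at most $\rho^*m_v$. After truncation we have a random coloring $\chi$, with colors at most $2dn/\varepsilon$, such that

$$E[\chi(p,y)]\le(1+\varepsilon)^2\rho^*n\ell(y)\quad\text{for every arc}. \tag{3}$$

Cut the colors into $b=2d/\varepsilon^2$ consecutive *blocks* of length $\varepsilon n$. For $x\in[0,qn]^d$, let $H_i(x)$ be the largest size of a chain of arcs that have colors in block $i$ and end at or below $x$. Then $H_i$ is monotone and $0\le H_i\le\varepsilon n$. A chain of such arcs running from $x$ to $x'$ has at most $H_i(x')-H_i(x)$ members.

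Apply Lemma 8 to obtain $L$, which depends on $\chi$. All these data have constant size.

*The large grid.* Let $M=\lceil(1+\varepsilon)N/n\rceil+1$ and $Z=\lfloor\varepsilon qN\rfloor$. For large $N$ we have $Mn\le(1+2\varepsilon)N$. Shift all arcs of $U(d,q,N)$ by one uniformly random vector $\zeta\in\{0,\dots,Z\}^d$. They now lie in $[0,Mqn)^d$.

Divide this cube into half-open *regions* of side $ML$, which correspond to the cells of the small grid. Divide each region into half-open *boxes* of side $L$. The map

$$F(x)=L\lfloor x/(ML)\rfloor+(x\bmod L)$$

translates each box onto the cell of its region. That cell also contains $x/M$.

Accept a shifted arc $(x,y)$ if $x$ and $x+y$ lie in the same box and the corresponding cell is flat. Assign it to the block that contains $\chi(F(x),y)$.

*Chains in a block.* Consider a chain of accepted arcs assigned to block $i$. It visits at most $dqn/L$ regions and at most $dMqn/L$ boxes, each in one consecutive stretch. Let $K\ge0$ be the slope vector for $H_i$ in the cell of some visited region.

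The part of the chain inside a box of this region, running from $x$ to $x'$, has at most $K\cdot(x'-x)+2\eta L$ arcs. If the part inside the whole region runs from $a$ to $a'$, the linear terms add up to at most

$$K\cdot(a'-a)\le M\bigl(H_i(a'/M)-H_i(a/M)+2\eta L\bigr).$$

Summing over the regions and using the monotonicity of $H_i$, the chain has at most

$$M\varepsilon n+4\eta dqMn\le(1+\varepsilon)\varepsilon Mn$$

arcs.

Color the blocks one after another, each with as many colors as its height, and color the rejected arcs last. An accepted arc gets a color at most

$$(1+\varepsilon)M\bigl(\chi(F(x),y)+\varepsilon n\bigr). \tag{4}$$

A rejected arc gets a color $O(dN/\varepsilon)$.

*The expectation.* Fix an arc $(p,y)$ and put $x=p+\zeta$. Given $\chi$, the arc leaves its box with probability at most $2q/L\le2q\eta$. It starts in a region whose cell is not flat with probability at most $\eta(2/\varepsilon)^d$. So rejection contributes at most $\varepsilon N$ to the expected color.

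Since $F$ depends on $\chi$, we cannot apply (3) directly. However, $F(x)$ is within $\eta n$ of $p/M+[0,Z/M]^d$ in every coordinate. So it lies in a set of at most $(Z/M+2\eta n+1)^d$ lattice points that does not depend on $\chi$.

Each lattice point has at most $M^d$ preimages under $F$. Given $\chi$, it therefore equals $F(x)$ with probability at most $(M/Z)^d$. The product of these two bounds is at most $1+\varepsilon$ when $\eta$ is small. Thus the expectation of $\chi(F(x),y)$, counted as zero on rejection, is at most $1+\varepsilon$ times the right side of (3). Substituting in (4) proves the bound.

There are boundedly many choices of $\chi$ and polynomially many choices of $\zeta$. □

We can now prove the first part of Theorem 1.

THEOREM 10. *For every $\varepsilon>0$ there is a constant $B$ such that a solution of $\mathrm{LP}_B$ can be rounded in polynomial time to a coloring of cost at most $(1+O(\varepsilon))\rho^*\sum_v w_vm_v$.*

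PROOF. Assume that $\varepsilon$ is as in Lemma 9. Put $\Gamma=\varepsilon^{-6}$, $d=2^\Gamma$ and $q=d^2/\varepsilon$. Let $A\ge1/\varepsilon$ be a power of 2 such that Lemma 9 holds for $N\ge A$, and let $B=Ad$.

Let $a_v$ be the least $t$ with $\Pr[T_v\le t]\ge\varepsilon$. Let $b_v$ be the least $t$ with $\Pr[T_v>t]\le\varepsilon$. Then $a_v\le b_v\le m_v/\varepsilon$ and $a_v\le2m_v$.

Choose $r$ uniformly from $\{0,\dots,\Gamma-1\}$, and define *cut points* $B_g=A2^rd^g$ for $g\ge0$. Call $v$ *exceptional* if $[\varepsilon a_v,\,b_v/\varepsilon]$ contains a cut point. Otherwise put $v$ in group $g$, where $g$ is the number of cut points below this interval. Every element of group $g$ has $\Pr[T_v\le\varepsilon B_g]\ge1-\varepsilon$, so the group has height at most $2\varepsilon B_g$.

*Exceptional elements.* The elements with $a_v\le t$ have height at most $t/\varepsilon$. Coloring the sets $\{v:2^{i-1}<a_v\le2^i\}$ in succession gives $v$ a color at most $4a_v/\varepsilon$. We reserve the multiples of $1/\varepsilon$ for exceptional elements, so an exceptional $v$ gets a color at most $4a_v/\varepsilon^2$.

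The interval of $v$ contains at most $2b_v/(\varepsilon^2a_v)$ powers of 2. Each is a cut point with probability at most $1/\Gamma$. The contribution to the expected color of $v$ is therefore at most $8b_v/(\varepsilon^4\Gamma)\le8\varepsilon m_v$.

*Group 0.* Apply Lemma 7 with $k=2\varepsilon B$. Here $\mathrm{val}(\nu_v)+\varepsilon\le(1+3\varepsilon)m_v$.

*Group $g\ge1$.* Let $W=B_{g-1}$. Every $v$ in the group satisfies $W<\varepsilon a_v\le2\varepsilon m_v$. Divide $[B_g]$ into $d$ consecutive windows of length $W$. Summing $p_{vt}$ and $x_{vt}$ over each window gives vectors $\bar p_v$ and $\bar x_v$. (For colors beyond the range of the program, take $p_{vt}=x_{vt}=0$.)

Put $S=(1+4\varepsilon)q$ and $N=(1+4\varepsilon)W$. The coordinates of

$$\lfloor S(\bar p_v+\bar x_v)\rfloor-\lfloor S\bar p_v\rfloor$$

sum to at least $S(1-\varepsilon)-d\ge q$. Decrease them to obtain a nonnegative integer vector $y_v$ with sum exactly $q$. By (1), the map $v\mapsto(\lfloor S\bar p_v\rfloor,y_v)$ sends the group into $U(d,q,N)$ and preserves strict order. Moreover,

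$$N\ell(y_v)\le N\Bigl((1+4\varepsilon)\sum_j j\,\bar x_v(j)+\varepsilon\Bigr)\le(1+O(\varepsilon))m_v,$$

because $W\sum_j j\,\bar x_v(j)\le m_v+W$. The best outcome of Lemma 9 therefore colors the group at a cost at most $(1+O(\varepsilon))\rho^*$ times its fractional cost.

*Assembly.* Truncate the coloring of group $g$ at $K=2B_g$. This loses a factor $1+\varepsilon$ and leaves at most $3B_g$ colors. Concatenate the groups in order. An element of group $g\ge1$ is delayed by at most $6B_{g-1}\le12\varepsilon m_v$. Skipping the reserved colors loses a factor $1/(1-\varepsilon)$. Finally, try all values of $r$ and keep the best coloring. □

## 5. Hardness of Approximation

A *unique game* is a loopless multigraph with a bijection of a label set $[R]$ on each edge. Reversing an edge inverts its bijection. A labeling of the vertices satisfies an edge if the bijection carries the label of one end to the label of the other. The UGC states that for every $\gamma>0$ there is an $R$ for which it is NP-hard to distinguish between two cases: some labeling satisfies a $1-\gamma$ fraction of the edges, or no labeling satisfies more than a $\gamma$ fraction.

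We use the following result of Mossel [14, Lemma 2.9, Theorem 1.14 and Proposition 1.15]. Here $\mathrm{Inf}_i^{\le\kappa}$ is the influence of coordinate $i$ in degrees at most $\kappa$. For a function with values in $[0,1]$, these influences sum to at most $\kappa$.

> Let a distribution on a finite set $\Omega\times\Omega'$ have a connected bipartite graph as its support. For every $\beta>0$ there are $\kappa$ and $\tau>0$ such that the following holds for all $R$. If $f:\Omega^R\to[0,1]$ and $g:\Omega'^R\to[0,1]$ have means at least $\beta$, and $E[fg]=0$ under the product distribution, then some $i$ has both $\mathrm{Inf}_i^{\le\kappa}(f)\ge\tau$ and $\mathrm{Inf}_i^{\le\kappa}(g)\ge\tau$.

The next theorem gives the hardness parts of Theorems 1 and 3.

THEOREM 11. *Assume the UGC, and let $1\le\rho<\rho_k$. It is NP-hard to approximate unweighted* **msc** *within $\rho$ on posets of height at most $k$.*

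PROOF. Fix a poset $P$ of height at most $k$, weights summing to 1, and a local solution with $\mathbf{opt}(P)>\rho\sum_v w_vm_v$. By Lemma 4 with $\delta=0$ and small $\eta$, we may assume that all couplings are connected. Let $\Omega_v$ be the support of $\mu_v$, and let $C$ be the largest color used. Fix a small $\varepsilon>0$. We will choose a large $\Delta$, and after it a small $\gamma$.

*The construction.* Given a unique game, a *tree of level 1* is a vertex of the game. A *tree of level $j+1$* consists of a root $z$ and a sequence of $\Delta$ edges at $z$, each with a tree of level $j$ rooted at its other end.

In a *random* tree, the root is chosen proportionally to its degree, and all edges are chosen uniformly and independently at their upper ends. Then each edge of the tree is a uniform edge of the game. The subtree at any fixed position is again a random tree. There are polynomially many trees of level at most $k$.

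The poset $Q$ has an element $(v,T,x)$ for every $v\in P$, tree $T$ of level $h(v)$, and $x\in\Omega_v^R$. Its weight is $w_v\Pr[T]\,\mu_v^R(x)$. We put $(u,T,x)<(v,T',y)$ if $u<v$ and $T$ occurs at some position of $T'$ for which

$$x_{\pi(i)}\prec y_i\quad\text{for all }i\in[R],$$

where $\pi$ is the composition of the bijections from the root of $T'$ to that position. Occurrences of subtrees compose, and $\prec$ is transitive. So $Q$ is a poset, of height at most $k$.

*Completeness.* Suppose that a labeling satisfies a $1-\gamma$ fraction of the edges. Call a tree *good* if all its edges are satisfied. If $T$ is good and its root has label $i$, give $(v,T,x)$ the color of the state $x_i$. Otherwise give it the color $C+h(v)$.

Comparable elements with good trees use states related by $\prec$, so this is a coloring. Its cost is at most $\sum_v w_vm_v+\gamma\Delta^k(C+k)$.

*Soundness.* Suppose that no labeling satisfies more than a $\gamma$ fraction of the edges. By truncation, $Q$ has a coloring $\varphi$ of cost at most $(1+\varepsilon)\mathbf{opt}(Q)$ with colors in $[K]$, where $K=\lceil k/\varepsilon\rceil+k$.

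For each pair $(v,T)$, let $c(v,T)$ be the least color that $\varphi(v,T,\cdot)$ takes with probability at least $\beta=\varepsilon/K^2$. The mean of $\varphi(v,T,\cdot)$ is at least $c(v,T)-\varepsilon$.

Choose $\kappa,\tau$ that serve this $\beta$ for all the couplings. Let $\mathcal L(v,T)$ be the set of coordinates with $\mathrm{Inf}_i^{\le\kappa}\ge\tau$ in the indicator function of the color $c(v,T)$. Its size is at most $\Lambda=\kappa/\tau$, which does not depend on $\Delta$, $\gamma$ or $R$.

Choose a random tree of level $k$ and a uniform path from its root to a leaf. Let $T_j$ be the subtree of level $j$ on this path, and put $\chi(v)=c(v,T_{h(v)})$. We show that $\chi$ is likely to be a coloring of $P$.

Fix $u<v$. Write $T'=T_{h(v)}$, and let $z$ be its root. If $\chi(u)=\chi(v)$, then the product of the two indicator functions (with coordinates matched by $\pi$) vanishes on the support of the product coupling, because $\varphi$ is a coloring. By Mossel's theorem, some $i\in\mathcal L(v,T')$ has $\pi(i)\in\mathcal L(u,T_{h(u)})$.

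Let $X_i$ be the fraction of positions of level $h(u)$ in $T'$ at which the image of $i$ belongs to the set $\mathcal L(u,\cdot)$ of the subtree there. Then

$$\Pr[\chi(u)=\chi(v)]\le E\sum_{i\in\mathcal L(v,T')}X_i\le\Bigl(\Lambda\,E\sum_iX_i^2\Bigr)^{1/2}.$$

Given $z$, the vector $X$ is an average of $\Delta$ independent, identically distributed vectors, one for each child. Each has entries in $[0,1]$ with sum at most $\Lambda$. With $a_z=E[X\mid z]$, we get

$$E\sum_iX_i^2\le\frac\Lambda\Delta+E\sum_ia_z(i)^2.$$

Conditioning on the first edge $e=(z,z')$ shows that $a_z(i)=E_e[\,b_{z'}(\pi_e(i))\,]$, for nonnegative vectors $b_{z'}$ with sum at most $\Lambda$. Label the vertices independently, giving $z$ the label $i$ with probability at least $(a_z(i)+b_z(i))/(2\Lambda)$. The expected fraction of satisfied edges is at least $E\sum_ia_z(i)^2/(4\Lambda^2)$. This is at most $\gamma$, and so

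$$\Pr[\chi(u)=\chi(v)]\le\bigl(\Lambda^2/\Delta+4\Lambda^3\gamma\bigr)^{1/2}.$$

Choose $\Delta$ and then $\gamma$ so that this is at most $\varepsilon/|P|^2$, and so that $\gamma\Delta^k(C+k)\le\varepsilon$. Then $\chi$ is a coloring with probability at least $1-\varepsilon$. Consequently

$$(1-\varepsilon)\,\mathbf{opt}(P)\le E\sum_v w_v\chi(v)\le(1+\varepsilon)\,\mathbf{opt}(Q)+\varepsilon.$$

*Unit weights.* Let $M=|Q|(C+k)/\varepsilon$, and replace each element of weight $w$ by $\lceil Mw\rceil$ pairwise incomparable copies. The optimum is now at least $M\cdot\mathbf{opt}(Q)$, since all copies can take the least color among them. In the completeness case it is at most $M(\sum_v w_vm_v+2\varepsilon)$. For small $\varepsilon$, the ratio between the two cases exceeds $\rho$. □

It remains to prove the second part of Theorem 2. We start with a gadget inside $U(2,2,n)$.

Let $r=\lfloor\sqrt n\rfloor$, and let $p=(i+\alpha,\,i+\beta)$. Here $i$ is uniform in $\{0,\dots,2n-r-2\}$, and $\alpha,\beta$ are uniform in $[r]$, all independent. The arcs that start at a point $x$ in directions $(2,0)$, $(1,1)$ and $(0,2)$ get weights $\frac92$, $1$ and $\frac12$ respectively, each multiplied by $\Pr[p=x]$.

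The heavy arcs are covered most cheaply by vertical cuts, while all arcs together are covered most cheaply by antidiagonal cuts. The next lemma shows that a nested sequence cannot do both.

LEMMA 12. *Let $\mathcal F_\theta$, for $\theta>0$, be finite families of antichains of the gadget that grow as $\theta$ decreases. Let $s(\theta)=|\mathcal F_\theta|/n$, and let $R(\theta)$ be the weight not covered by $\mathcal F_\theta$. Then*

$$\int_0^\infty\Bigl((1+O(1/r))\,s(\theta)+\frac{R(\theta)}{\theta^2}\Bigr)d\theta\ \ge\ G,\qquad\text{where } G=2\sqrt5+\sqrt2+1.$$

PROOF. Fix a family of $sn$ antichains. For $x\in\mathbb Z^2$, let $H(x)$ count the antichains that contain an arc ending at or below $x$. Then $H$ is monotone, and it increases along every covered arc.

Let $N_1,N_0,N_2$ be the increments of $H$ from $p$ in directions $(2,0)$, $(1,1)$, $(0,2)$. Put $\kappa_j=E[N_j]$ and $f_j=\Pr[N_j=0]$. Then

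$$R\ge\tfrac92f_1+f_0+\tfrac12f_2,\qquad f_j\ge1-\kappa_j,\qquad \xi:=E[(N_0-1)_+]=\kappa_0-1+f_0.$$

The probability $\Pr[p=x]$ changes by $O(1/(nr^2))$ when $x$ moves one step, and it vanishes outside $O(r)$ diagonals. On each diagonal, the increments $H(x+(2,2))-H(x)$ sum to at most $2sn$. So for any nonnegative function bounded by these increments, shifting $p$ by one step changes its expectation by $O(s/r)$.

From now on we suppress errors $O(s/r)$. They are multiplied only by bounded coefficients. Telescoping over $i$ gives

$$\kappa_1+\kappa_2=2\kappa_0\le s.$$

We claim that every subfamily, whose quantities we mark by primes, satisfies

$$\kappa_1'-\kappa_2'\le4\xi+2f_2. \tag{5}$$

Let $b$, $l$ and $t$ be the increments of $H$ along the bottom, left and top edges of the unit square with lower left corner $p$. Let $g=H(p)-H(p-e_2)$. Since $H'$ and $H-H'$ are both monotone, $b'-l'\le\min(b',t')\le\min(b,t)$. Checking the cases $l\ge1$, $g\ge1$ and $l=g=0$ shows that

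$$\min(b,t)\le(l+t-1)_++(g+b-1)_++\mathbf 1[g+l=0].$$

The right side has expectation $2\xi+f_2$, and $b'-l'$ has expectation $(\kappa'_1-\kappa'_2)/2$. This proves (5).

Let $D$ be the supremum of $\kappa_1-\kappa_2$ over $\theta\ge1$, clipped to $[0,1]$. Write $\mu=\theta^{-2}$. There are three ranges.

1. *$\theta\ge\sqrt5$.* Here $R\ge6-5\kappa_1-\kappa_2$, so $s+\mu R\ge6\mu$.

2. *$1\le\theta\le\sqrt5$.* Let $c(\theta)=\min(1-\mu,\,5\mu-1)$. For $0\le c\le c(\theta)$ we have $\frac92\mu f_1\ge(1-\frac\mu2+c)(1-\kappa_1)$. Together with the bounds on $f_0$ and $f_2$, this gives
$$s+\mu R\ge1+\mu+c(1-\kappa_1+\kappa_2).$$
Take $c=c(\theta)$ if $D<1$, and $c=0$ otherwise. In both cases $s+\mu R\ge1+\mu+c(\theta)(1-D)$.

3. *$\theta\le1$.* Let $a=\min(\mu,2)$. Then
$$s\ge a\kappa_0+(1-\tfrac a2)(\kappa_1+\kappa_2)\ge a(1+\xi-f_0)+(1-\tfrac a2)(2-f_1-f_2).$$
Adding $\mu R\ge aR$ and using (5), we get
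$$s+\mu R\ge2+a\xi+(a-1)f_2\ge2+\tfrac{a-1}2D.$$

The terms $6\mu$, $1+\mu$ and $2$ integrate over their ranges to a total of $2\sqrt5+2$. The coefficient of $1-D$ integrates to $4\sqrt3-2\sqrt5-2>0.45$. The coefficient of $D$ integrates to $\sqrt2-1<0.45$. The total is therefore at least $2\sqrt5+2+\sqrt2-1=G$. □

THEOREM 13. $\displaystyle\rho^*\ge\Bigl(\frac{G}{2\sqrt5+2}\Bigr)^2>1.132$.

PROOF. Take $K$ copies of the gadget, and multiply the weights in copy $i$ by $1/i^2$. Embed them in $U(2K,2,n)$ by giving each copy two coordinates of its own. In copy $i$, the coordinates of earlier copies are fixed at $2n$, and those of later copies at 0. Elements of different copies are then comparable.

The two coordinates of copy $i$ carry weights $5/i^2$ and $1/i^2$, where a diagonal arc counts half toward each. Number the $2K$ coordinates in order of decreasing weight. A coordinate of weight $a$ then has number at most $(\sqrt5+1)/\sqrt a$. By Lemma 5, as $n\to\infty$ there is a local solution of cost at most

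$$(1+o(1))\,n\,(\sqrt5+1)^2\sum_{i\le K}\frac1i. \tag{6}$$

Fix $0<\varepsilon<1$. By truncation, some coloring of cost $C\le(1+\varepsilon)\mathbf{opt}$ uses only colors up to $O(Kn/\varepsilon)$. Each color appears in at most one copy.

Let $\lambda=G/2$. Apply Lemma 12 to copy $i$ with its unscaled weights $w$, putting the class of color $t$ in $\mathcal F_\theta$ when $\theta\le\lambda in/(t+n)$. This gives

$$(1+o(1))\sum_{t\text{ used in copy }i}\frac{\lambda i}{t+n}+\sum_{v\text{ in copy }i}\frac{w_v(\varphi(v)+n)}{\lambda in}\ge G.$$

Divide by $i$ and sum over the copies. The total scaled weight is less than 10, so

$$(1+o(1))\,\lambda\bigl(\ln K+O_\varepsilon(1)\bigr)+\frac{C+10n}{\lambda n}\ge G\ln K.$$

For large $n$ this gives $C/n\ge\frac14G^2\ln K-O_\varepsilon(1)$. Compare with (6), and let $n\to\infty$, then $K\to\infty$, and finally $\varepsilon\to0$. □

We have no reason to think that either numerical bound is tight. The value of $\rho^*$ remains open, as does the existence of a sharp threshold for the class of all perfect graphs.
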